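# Entropy Rate Estimation for Stationary Sources with Unknown Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent data and for reversible Markov chains, the entropy rate can be estimated from a sample that is smaller than the number of parameters by a logarithmic factor. The known proofs need the model to be exactly right and its states to be known. We show that neither is necessary. For every stationary source on $S$ symbols that mixes not too slowly, a single polynomial-time estimator, computed from $n$ consecutive symbols, has two properties with high probability:

- It is at least the entropy rate.
- It exceeds by at most $o(1)$ the logarithmic loss of every context tree model with $o(n\ln n)$ parameters, whatever the shape and depth of the tree.

Hence $n\gg MS/\ln(MS)$ symbols suffice to estimate the entropy rate of any such source that is well approximated by an unknown tree with $M$ nodes. This threshold is optimal for fixed alphabets and for polynomially large alphabets, whereas compression needs order $MS$ symbols. The estimator is an extrapolation of the code lengths of a simple compressor.

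## 1 Introduction

Let $\{X_t\}_{t\in\mathbb Z}$ be a stationary process on an alphabet of size $S$. Its entropy rate
$$\bar H=H(X_0\mid X_{-1},X_{-2},\ldots)$$
is the smallest logarithmic loss per symbol of any predictor, and the smallest rate of any lossless code. We wish to estimate it from $X^n=(X_1,\ldots,X_n)$.

The classical estimators come from universal compression, such as Lempel–Ziv methods [22], context tree methods [12, 20] and block sorting [2, 3]. An expected code length is an upper bound on $\bar H$ for every source, and it is close to $\bar H$ when some small model fits. However, it needs at least as many samples as the model has parameters [7, 18].

For i.i.d. data one can do better. The entropy can be estimated once $n\gg S/\ln S$ [19, 21, 8], so that estimating the compression limit is easier than achieving it [7]. Han, Jiao, Lee, Weissman, Wu and Yu [5] carried this over to reversible first-order Markov chains, where the threshold is $S^2/\ln S$. Their motivating example was English text, which is not a Markov chain with known states. The finite-sample problem for general stationary processes was already raised in [8]. More recent work on processes with memory treats plug-in entropy estimators [14], estimation of the transition kernel [17] and the missing mass [11]. To our knowledge, no saving over compression has been proved for an unknown context tree, or for a source that the model fits only approximately.

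There are two obstacles. First, a tree with more than $n$ nodes cannot be learned, so one cannot begin by sorting the data into states. Second, without the Markov property the symbols that follow a context are not independent, and may arrive in bursts. The estimators of [8, 21] have coefficients of size $n^{\Omega(1)}$, and their analysis relies on the exact law of the counts.

This paper overcomes both obstacles. Its contributions are as follows.

- We construct an upper confidence bound on $\bar H$ that is valid for all sufficiently mixing sources and competes with all context trees having $o(n\ln n)$ parameters. It needs no Markov property, reversibility or lower bound on probabilities.
- For $k$-gram models we obtain a nearly optimal error bound, again for non-Markov sources, with mixing times up to $n^{1-\delta}$.
- We show that $n\ln n$ cannot be improved. On a fixed alphabet, beyond this threshold, a source that a tree predicts almost perfectly cannot be distinguished from an almost incompressible one.

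Several ingredients have precedents. Sorting contexts and cutting the sorted list comes from [2, 3], and mixing over subtrees from [20]. Extrapolation from $n$ to $n\ln n$ independent samples is developed in [10, 6], and for set-valued samples in [4]. The underlying quadratic gain of Chebyshev polynomials is the one used in approximate inclusion–exclusion [9]. Code lengths have been extrapolated heuristically, by curve fitting, in [15]. The main new step is Lemma 1, which extrapolates the *partition into contexts* itself and remains valid under arbitrary bursts.

Section 2 defines the estimator, Section 3 states the results, and Section 4 outlines the proofs. Section 5 returns to language modeling. Complete proofs are in the appendices.

## 2 Preliminaries

The alphabet is $[S]=\{1,\ldots,S\}$ with $S\ge2$, and entropy is measured in nats. Write $H_k=H(X_0\mid X_{-1},\ldots,X_{-k})$.

A *context tree* $\mathcal T$ is a finite set of strings that contains the empty string and every prefix of each of its members. The *context* $c_{\mathcal T}$ is the longest prefix of $(X_{-1},X_{-2},\ldots)$ in $\mathcal T$. A model that attaches a distribution to each node has at most $|\mathcal T|S$ parameters, and its best logarithmic loss is
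$$H_{\mathcal T}=H(X_0\mid c_{\mathcal T})\ge\bar H .$$
When equality holds we speak of a *tree source*. The full tree of depth $k$ has fewer than $2S^k$ nodes and gives $H_k$.

We measure dependence by the nonincreasing coefficient
$$\beta(\tau)=\mathsf{TV}\big(P_{X_{\le0},X_{>\tau}},\,P_{X_{\le0}}\otimes P_{X_{>\tau}}\big).$$
For example, a reversible chain with relaxation time $\tau_{\rm rel}$ has $\beta(\tau)\le\sqrt S e^{-\tau/\tau_{\rm rel}}$. For $\delta\in(0,\frac12]$, let $\mathcal P(n,S,\delta)$ be the class of stationary sources such that, for some integer $\tau\ge1$,
$$\beta(\tau)\le 1/n,\qquad \tau(\tau+S)\le n^{1-\delta}.\tag{1}$$
We take $\tau$ to be the largest integer satisfying the second inequality. The following randomized estimator then depends only on $n,S,\delta$.

**Segments.** Put
$$D=\tau\lceil n^{\delta/8}\rceil,\quad r=\Big\lfloor\frac{\delta\ln n}{200}\Big\rfloor,\quad d=4r,\quad B=\Big\lfloor\frac{n}{3D(2d+1)}\Big\rfloor,\quad N=BD .$$
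Divide the path into stretches of length $3D$. The middle $D$ times of a stretch give a *block* of observations $(Z_t,X_t)$. Here
$$Z_t=(X_{t-1},\ldots,X_{t-D},U_t)$$
is the *key*, and the $U_t$ are independent tie-breakers, uniform on $[n^2]$. We order all possible keys lexicographically and identify them with $1,\ldots,z^*$. For a string $v$ of length at most $D$, the keys beginning with $v$ form an interval $[v]$.

Group the blocks into $2d+1$ *segments* of $B$ blocks each: $d$ cutting segments, $d$ counting segments and one test segment. For each power of two $\epsilon\in[1/\sqrt{\ln n},\frac12]$, put
$$K=\Big\lceil\frac{3S\ln^2(2/\epsilon)}{\epsilon}\Big\rceil,\qquad m=\Big\lfloor\frac{d^2}{4\ln(1/\epsilon)}\Big\rfloor ,$$
and carry out the remaining steps.

**Cells.** Mark each observation of the cutting segments independently with probability $1/K$. Let $\Pi_j$ be the partition of the keys into intervals, called *cells*, obtained by cutting between $z$ and $z+1$ whenever one of the first $j$ cutting segments has a marked observation with key $z$.

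**The code in a cell.** For a string $\mathbf y$ of length $c$ with letter counts $c_y$, the add-one (Laplace) code length is
$$\mathcal L(\mathbf y)=\sum_{i=0}^{c-1}\ln(i+S)-\sum_{y\in[S]}\sum_{i=0}^{c_y-1}\ln(i+1).\tag{2}$$
Fix an interval $I$, and let $C_I$ be the number of test observations with key in $I$. In each segment, call the first $K$ observations with key in $I$, in time order, *early*, and the others *late*.

Let $\mathbf y^{(i)}$ and $\mathbf y$ be the early symbols of the $i$th counting segment and of the test segment. After training on $k$ segments, the early test symbols cost
$$A_k(I)=\mathcal L(\mathbf y^{(1)}\cdots\mathbf y^{(k)}\mathbf y)-\mathcal L(\mathbf y^{(1)}\cdots\mathbf y^{(k)}).$$

The late test symbols are coded without training. The distinct nonempty sets $I\cap[v]$ form a tree under inclusion, with root $I$ and at most $S$ children per node. Form a random subtree $\mathcal U$ by keeping the root, and keeping each child of a kept node independently with probability $\frac12$. Cutting $I$ at both ends of every kept node gives at most $2|\mathcal U|$ pieces. Set
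$$R(I)=-\ln\mathbb E_{\mathcal U}\exp\Big(-\sum_{\text{pieces}}\mathcal L(\text{late test symbols with key in the piece})\Big).$$
With $j$ cutting and $k$ counting segments, the code length per test symbol is
$$L_{jk}=\frac1N\sum_{I\in\Pi_j}\big(A_k(I)+R(I)\big).$$

**Extrapolation.** Let $T_i$ be the Chebyshev polynomials, and let
$$\Phi_i(x)=\frac{1-T_i(1-2x)}{2i^2x},$$
a polynomial of degree $i-1$. Let $\xi$ be a sum of $m$ independent uniform signs. The numbers $\pi_i=i^2\,\mathbb P(|\xi|=i)/m$, $i\ge1$, sum to one. Define coefficients $f_j$ and $g_k$ by
$$F(x)=\frac{\int_x^1(u-x)\Phi_r(u)^4du}{\int_0^1u\,\Phi_r(u)^4du}=\sum_{j=1}^df_j(1-x)^j,$$
$$G(x)=\sum_{i\ge1}\pi_i\,\Phi_{\min(i,d)}(x/2)=\sum_{k=0}^dg_k(1-x)^k .$$
The estimator is
$$\hat H=\min_\epsilon\,(\hat H_\epsilon+23\epsilon),\qquad \hat H_\epsilon=\sum_{j=1}^d\sum_{k=0}^df_jg_kL_{jk}.\tag{3}$$
It runs in polynomial time. In particular, $R(I)$ is computed by recursion over the nodes that contain data, with a left-to-right dynamic program over the children of each node.

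## 3 Main results

Throughout this section $C$ is a universal constant. Our main theorem is an oracle inequality over all context trees.

**Theorem 1.** Let $\delta\in(0,\frac12]$ and $n\ge n_0(\delta)$. For every source in $\mathcal P(n,S,\delta)$, with probability at least $1-n^{-\delta/8}$,
$$\bar H\ \le\ \hat H\ \le\ H_{\mathcal T}+\frac C\delta\sqrt x\,\ln\frac ex$$
simultaneously for all $x\in[1/\ln n,1]$ and all context trees with $|\mathcal T|S\le x\,n\ln n$.

The left inequality holds whether or not any tree fits the source. The right inequality covers trees with more parameters than there are observations. Together they give the following.

**Corollary 1.** Fix $\delta$ and let $n\to\infty$ with $n\gg MS/\ln(MS)$. Then $\hat H-\bar H\to0$ in probability, uniformly over the sources in $\mathcal P(n,S,\delta)$ with $\min_{|\mathcal T|\le M}H_{\mathcal T}\le\bar H+o(1)$.

When the benchmark is a Markov model of given order, both the error bound and the mixing condition improve.

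**Theorem 2.** Let $\delta\in(0,\frac12]$, $n\ge n_0(\delta)$, $x\in[1/\ln n,1]$ and $S^{k+1}\le x\,n\ln n$. There is an estimator $\hat H'$ such that, for every stationary source with $\beta(\lceil n^{1-\delta}\rceil)\le1/n$, with probability at least $1-n^{-\delta/8}$,
$$\bar H\ \le\ \hat H'\ \le\ H_k+\frac C\delta\,x\ln^2\frac ex .$$

For $k=1$ this contains the consistency result of [5]. The lower bound in [5, Theorem 4] is of order $x$, so in that case only the factor $\ln^2(e/x)$ could be improved.

We next give the converse for fixed alphabets, and the corresponding limit for compression.

**Theorem 3.** Fix $S\ge2$ and $\kappa\in(0,0.1)$. There are $c_1,c_2>0$ such that the following holds for all large $k$, with $M=S^k$ and $n\ge\sqrt M$. Among the stationary sources with $\beta(\lceil c_2k^2\rceil)\le1/M$, let $\mathcal Q_0$ consist of those with $H_k\le\kappa$, and let $\mathcal Q_1$ consist of those with $\bar H\ge\ln S-\kappa$.

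(a) If $n\le c_1M/\ln M$, then for every test between $\mathcal Q_0$ and $\mathcal Q_1$ the two worst-case error probabilities sum to at least $1-\kappa$.

(b) If $n\le c_1M$, then for every distribution $Q$ on $[S]^n$ some source in $\mathcal Q_0$ has $\frac1n\mathbb E\ln\frac1{Q(X^n)}\ge\ln S-\kappa$.

In these ranges of $n$, all the sources involved satisfy (1) and have $H_k\le\bar H+\kappa$. Thus, for $M/\ln M\ll n\ll M$, one can certify that a source is almost perfectly predictable, although no code compresses all such sources appreciably. For $n\ll M/\ln M$, even certification is impossible.

For large alphabets, a reduction from the i.i.d. problem gives the converse already for exact tree sources.

**Theorem 4.** For each $k\ge1$ there is $c>0$ with the following property. If $S$ is large, $M\le S^k$ and $n\le cMS/\ln(MS)$, then no estimator is within $c$ of $\bar H$ with probability $\frac23$ for all tree sources with at most $M$ nodes and $\beta(\tau)\le2e^{-c\tau}$ for all $\tau$.

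For polylogarithmic mixing time and small constant accuracy, the sample complexity with an unknown $M$-node tree is therefore:

- **Fixed $S$:** $\Theta(M/\ln M)$ for approximate tree sources. For exact tree sources we prove only the upper bound.
- **$\ln S\asymp\ln M$:** $\Theta(MS/\ln(MS))$ for both exact and approximate tree sources.
- **Intermediate $S$:** $O(MS/\ln(MS))$. We do not prove a matching lower bound.

We also leave open whether $\sqrt x$ is the right dependence in Theorem 1.

## 4 Sketch of the proof

### 4.1 Theorems 1 and 2

Consecutive blocks are separated by $D$ unused symbols. Decoupling them one at a time, as in [23], changes their joint law in total variation by at most
$$\frac n{3D}\,\beta(D)\le\frac1{3D}\le\frac13n^{-\delta/8}.\tag{4}$$
So we treat the blocks, and hence the segments, as i.i.d. Within a block the dependence is arbitrary. From here on, $n$ is large in terms of $\delta$, so that
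$$Nr^2\gtrsim\delta n\ln n,\qquad \frac{2r^2}{\ln(1/\epsilon)}\le m\le d^2,\qquad D(D+S)\le4n^{1-3\delta/4}.\tag{5}$$

The idea is that $\mathbb E\hat H_\epsilon$ behaves like the length of a code trained on about $d^2$ segments, that is, on about $n\ln n$ symbols. Extrapolating in $j$ gives each interval the weight
$$\omega(I)=\sum_{j=1}^df_j\,\mathbb P(I\in\Pi_j).$$
The $f_j$ are large and have both signs. Nevertheless the weights are nonnegative, because $F$ is convex and hitting probabilities are submodular.

**Lemma 1.** For every key $z$:

(a) $\omega(I)\ge0$ for all $I$, and $\sum_{I\ni z}\omega(I)=1$;

(b) $\sum_I\omega(I)\le1+40r^2N/K$;

(c) $\sum_{I\ni z}\omega(I)\,\mathbb E\min(C_I,K)\le82K/r^2$.

Thus $\omega$ acts as a partition into about $r^2N/K$ cells, although the data supply only about $rN/K$ cuts. Part (c) controls the loss in cells that straddle a boundary of the unknown tree. It covers only the early observations, which is why bursts of late observations have their own code.

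Extrapolating in $k$ supplies the training data for these cells. For $k>d$, define $A_k(I)$ using additional independent segments.

**Lemma 2.** For every interval $I$,
$$\Big|\sum_{k=0}^dg_k\,\mathbb EA_k(I)-\frac1m\sum_{k=0}^{m-1}\mathbb EA_k(I)\Big|\le22\epsilon\,\mathbb EC_I .$$

The two extrapolations amplify noise by a small power of $n$. The next lemma absorbs this.

**Lemma 3.** For $1\le j\le d$ and $0\le k\le d$, $\ \mathrm{Var}(L_{jk})\le n^{-2\delta/3}$.

### 4.2 Theorems 3 and 4

Both proofs use sources that concatenate independent words, a standard construction [16]. If the words come from a small random dictionary, then $k$ letters nearly determine the next one. If each word is drawn afresh, the source is nearly incompressible. Moment matching, as in [19, 21], shows that a small admixture of frequent words makes these two cases indistinguishable.

## 5 Application: Certified limits of language modeling

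The experiments in [5] compare an estimate of the 4-gram conditional entropy of English with the cross-entropy of the best language models of the time, and conclude that better models may exist. This inference needs the estimate not to fall below $\bar H$. The theory in [5] controls this only for reversible first-order chains.

Theorems 1 and 2 provide the missing guarantee. Suppose the corpus is stationary and mixing, and a language model has cross-entropy rate $H_{\rm LM}$. With high probability, $H_{\rm LM}-\hat H$ is a lower bound on the distance of that model from the fundamental limit. If any context tree with $o(n\ln n)$ parameters beats the model by some margin, the bound recovers that margin up to $o(1)$. This holds even when the corpus is too short to train the tree.

These guarantees are asymptotic. The constants have not been optimized, and we report no experiments.

## Appendix A. Proof of Theorem 1

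We use Lemmas 1–3 and the auxiliary Lemmas 4–6 of Appendix E. Fix $\epsilon$, put $\rho=S\ln(2/\epsilon)$, and define
$$J(I)=\frac1m\sum_{k=0}^{m-1}\mathbb EA_k(I)+\mathbb ER(I),\qquad H^*=\frac1N\sum_I\omega(I)J(I).$$
The partitions are independent of the counting and test segments, and $\sum_kg_k=G(0)=1$. Hence
$$\mathbb E\hat H_\epsilon=\frac1N\sum_I\omega(I)\Big(\sum_kg_k\mathbb EA_k(I)+\mathbb ER(I)\Big).$$
Lemma 1(a) gives $\omega\ge0$ and $\sum_I\omega(I)C_I=N$. So Lemma 2 yields
$$|\mathbb E\hat H_\epsilon-H^*|\le22\epsilon.\tag{6}$$

### A.1 Lower bound on $H^*$

For a test time $t$, let $\mathcal F_t$ be generated by $Z_t$ and the earlier test observations. Whether $t$ is early or late in $I$ is determined by $\mathcal F_t$. Given the counting segments, $A_k(I)+R(I)$ is therefore the total logarithmic loss, over the times with $Z_t\in I$, of $\mathcal F_t$-measurable distributions on $[S]$. By nonnegativity of relative entropy,
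$$J(I)\ge\mathbb E\sum_t\mathbf 1\{Z_t\in I\}\ln\frac1{P(X_t\mid\mathcal F_t)} .$$
Multiply by $\omega(I)\ge0$ and sum over $I$. Since $\mathcal F_t$ involves only earlier symbols of the same stretch and variables independent of that stretch,
$$H^*\ge\frac1N\sum_tH(X_t\mid\mathcal F_t)\ge\bar H.\tag{7}$$

### A.2 Upper bound on $H^*$

First suppose that $\mathcal T$ has depth at most $D$. Let $O(I)=O_{\rm early}(I)+O_{\rm late}(I)$ be the expected loss of the predictor $P(X_0=\cdot\mid c_{\mathcal T})$ on the test observations with key in $I$. Then $\sum_I\omega(I)O(I)=NH_{\mathcal T}$. Let $\nu_I$ be the number of $v\in\mathcal T$ with $\emptyset\ne I\cap[v]\ne I$.

*Early symbols.* On $I$ the context takes at most $\nu_I+1$ values: apart from the nodes counted by $\nu_I$, only the longest $v\in\mathcal T$ with $I\subseteq[v]$ can occur. The average of the corresponding distributions loses at most $\ln(\nu_I+1)\le\nu_I$ more per symbol than the tree predictor. Since $\mathbf y$ has the law of $\mathbf y^{(k+1)}$, the sum over $k$ telescopes, and Lemma 5 gives
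$$\frac1m\sum_{k=0}^{m-1}\mathbb EA_k(I)=\frac1m\mathbb E\mathcal L(\mathbf y^{(1)}\cdots\mathbf y^{(m)})\le O_{\rm early}(I)+(\nu_I+\epsilon)\,\mathbb E\min(C_I,K)+\frac\rho m .$$

*Late symbols.* The nonempty sets $I\cap[v]$ with $v\in\mathcal T$ form a rooted subtree $\mathcal U$, because $\mathcal T$ is closed under prefixes. This subtree has at most $\nu_I+1$ nodes, so its probability is at least $2^{-S(\nu_I+1)}$. The context is constant on each of its pieces.

Keep only this term in the definition of $R(I)$, and apply Lemma 5 to each piece. The excess over the tree predictor is at most $\epsilon$ per late symbol, plus
$$(\nu_I+1)(S\ln2+2\rho)\le3\rho(\nu_I+1)\le\epsilon K(\nu_I+1).$$
Since $R(I)=0$ unless $C_I>K$,
$$\mathbb ER(I)\le O_{\rm late}(I)+\epsilon\,\mathbb E(C_I-K)^++\epsilon(\nu_I+1)\,\mathbb E\min(C_I,K).$$

*Summation.* Adding the two bounds,
$$J(I)\le O(I)+2\epsilon\,\mathbb EC_I+2\nu_I\,\mathbb E\min(C_I,K)+\rho/m .$$
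If $v$ is counted by $\nu_I$, then $I$ contains one of the two endpoints of $[v]$. Lemma 1(c) therefore gives
$$\sum_I\omega(I)\,\nu_I\,\mathbb E\min(C_I,K)\le164|\mathcal T|K/r^2 .$$
By Lemma 1(b), (5) and $S\le n^{1-\delta}$,
$$\frac\rho{mN}\sum_I\omega(I)\le\frac\rho N+\frac{20\rho\ln(1/\epsilon)}K\le8\epsilon .$$
Thus $H^*\le H_{\mathcal T}+10\epsilon+328|\mathcal T|K/(Nr^2)$.

By Lemma 6, truncating a deeper tree at depth $D$ raises $H_{\mathcal T}$ by $O(n^{-\delta/8}\ln n)$, which is at most $\epsilon$. So for every tree,
$$H^*\le H_{\mathcal T}+11\epsilon+\frac{328|\mathcal T|K}{Nr^2}.\tag{8}$$

### A.3 Conclusion

By Lemmas 3 and 4(c), the standard deviation of $\hat H_\epsilon$ is at most $14^{2d}n^{-\delta/3}\le n^{-\delta/5}$. There are fewer than $\ln n$ values of $\epsilon$, each at least $1/\sqrt{\ln n}$. By Chebyshev's inequality and (4), with probability at least $1-n^{-\delta/8}$ every $\hat H_\epsilon$ is within $\epsilon$ of the mean computed above. On this event, (6)–(8) give
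$$\bar H\le\hat H\le H_{\mathcal T}+57\epsilon+\frac{328|\mathcal T|K}{Nr^2}\qquad\text{for all }\epsilon\text{ and }\mathcal T .$$

Given $x$, put $\psi=\sqrt x\ln(e/x)\in[1/\sqrt{\ln n},2]$, and choose an admissible $\epsilon\in[\psi/4,2\psi]$. Then $\ln(2/\epsilon)\lesssim\ln(e/x)$. By (5), the last term is at most a constant times $x\ln^2(e/x)/(\delta\psi)=\psi/\delta$. ∎

## Appendix B. Proof of Theorem 2

Use the construction of Section 2 with $D=\lceil n^{1-\delta}\rceil$ and $\epsilon=x/2$. Take as cells the $S^k$ fixed intervals $[v]$ with $|v|=k$, and declare every observation early. Set
$$\hat H'=\frac1N\sum_{i=0}^dg_i\sum_{|v|=k}A_i([v])+23\epsilon .$$

The proof of Lemma 2 does not use the value of $K$, and it applies to this $\epsilon$. So the mean of the first term is within $22\epsilon$ of
$$H^*=\frac1{mN}\sum_{i<m}\sum_{|v|=k}\mathbb EA_i([v]).$$
As in A.1, $H^*\ge\bar H$. Telescoping and Lemma 5 give
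$$H^*\le H_k+\epsilon+\frac{S^{k+1}\ln(2/\epsilon)}{mN}=H_k+O\Big(\frac x\delta\ln^2\frac ex\Big).$$

The first part of the proof of Lemma 3 bounds the variance of each $\frac1N\sum_vA_i([v])$ by $16(d+1)D\ln^2(n+S)/N\le n^{-2\delta/3}$. Chebyshev's inequality and (4) finish the proof as in A.3. ∎

## Appendix C. Proof of Theorem 3

### C.1 Word sources

Let $1/\eta$ be an integer that is large in terms of $S$ and $\kappa$, and put $\ell=k/\eta$. Given a distribution $p$ on $[S]^\ell$, form a stationary concatenation of i.i.d. phrases. A phrase is a *word* drawn from $p$ with probability $1/k$, and the single letter $1$ otherwise.

The phrase boundaries are independent of the words, and their law does not depend on $p$. A given time lies outside the words with probability at most $\eta$. At most $n/\ell+2$ words meet $X^n$.

The part of the current phrase not yet emitted is a Markov chain. From any state, it is empty after $\ell$ steps with probability at least $(1-1/k)^\ell\ge4^{-1/\eta}$. Hence $\beta(j\ell)\le(1-4^{-1/\eta})^j$, which gives the required mixing. We need two more facts.

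*Fact 1.* If $p\ge(1-2\eta)\,\mathrm{Unif}([S]^\ell)$, the source is in $\mathcal Q_1$.

Indeed, conditioning on the boundaries and using concavity of entropy gives
$$\bar H\ge(1-\eta)H(p)/\ell\ge(1-3\eta)\ln S .$$

*Fact 2.* Let $w_1,\ldots,w_W$ be independent uniform words with $W\ell\le2\eta^2M$. With probability at least $1-2\eta$, every $p\ge(1-2\eta)\frac1W\sum_i\delta_{w_i}$ gives a source in $\mathcal Q_0$.

Two distinct windows of length $k$ in the dictionary, overlapping or not, agree with probability $1/M$. So with probability at least $1-2\eta$, at most $\eta W\ell$ windows have a duplicate. On this event, guess $X_0$ by looking up $(X_{-k},\ldots,X_{-1})$ in the dictionary. The guess can fail only in four cases:

- time $0$ is outside a word, with probability at most $\eta$;
- its word comes from the remaining part of $p$, with probability at most $2\eta$;
- it is among the first $k$ letters of its word, with probability at most $\eta$;
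- it follows a duplicated window, with probability at most $\eta$.

The error probability is thus at most $5\eta$, and Fano's inequality gives $H_k\le\kappa$.

### C.2 Proof of part (a)

*Moment matching.* Put $L=\lceil2\ln M\rceil$, $\theta=L/(2e^2)$ and $u^*=\eta\theta/L^2$. By Markov's inequality for polynomials, every $f$ of degree at most $L$ satisfies
$$|f(u^*)-f(0)|\le2\eta\max_{[0,\theta]}|f| .$$
By the Hahn–Banach and Carathéodory theorems, this functional is represented by a finitely supported signed measure $\sigma$ on $[0,\theta]$ with $\|\sigma\|\le2\eta$. Taking $f=1$ shows that $\sigma^+$ and $\sigma^-$ have equal mass. Normalizing $\delta_{u^*}+\sigma^-$ and $\delta_0+\sigma^+$ gives probability measures $\mu_0,\mu_1$ with the same first $L$ moments and
$$\mu_0(u^*)\ge1-\eta,\qquad\mu_1(0)\ge1-\eta .$$

*The priors.* Let $V=\eta^2Mu^*/\ell\asymp M/\ln^2M$. Under prior $i$, for each atom $u>0$ of $\mu_i$, independently create $\mathsf{Poi}(V\mu_i(u)/u)$ dictionary entries of weight $u$. Each entry is an independent uniform word. Give weight $V\mu_i(0)$ to the uniform distribution, and let $p$ be the resulting normalized mixture.

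The total weight $V'$ has mean $V$ and variance at most $V\theta$, so $V'/V\to1$ in probability. By Fact 1, prior 1 gives $\mathcal Q_1$ probability $1-o(1)$. By Fact 2, applied to the entries of weight $u^*$, prior 0 gives $\mathcal Q_0$ probability at least $1-2\eta-o(1)$.

*Indistinguishability.* Draw $\mathsf{Poi}(V')$ words from $p$. Let $\varphi_j$ be the number of entries drawn exactly $j$ times, where each draw from the uniform component counts as a new entry drawn once. Under prior $i$, the $\varphi_j$ for $j\ge1$ are independent Poisson variables with means
$$\frac Vj\int e^{-u}\frac{u^{j-1}}{(j-1)!}\,\mu_i(du).$$
Given $(\varphi_j)$, under either prior the sample is a uniformly shuffled list of independent uniform words with these multiplicities.

By [21, Lemma 3], two laws on $[0,\theta]$ with the same first $L>2e\theta$ moments have Poisson mixtures within total variation $(2e\theta/L)^L$, which here equals $e^{-L}$. The total variation between two Poisson laws is at most the difference of their means. So the laws of the two samples are within $2Ve^{-L}=o(1)$.

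If $n\le V\ell/4\asymp M/\ln M$, then with probability $1-o(1)$ the sample contains enough words to generate $X^n$. The two marginal laws of $X^n$ are therefore within $o(1)$. The worst-case errors of any test then sum to at least $1-2\eta-o(1)\ge1-\kappa$. ∎

### C.3 Proof of part (b)

Let $p$ give equal weight to $W=\lfloor\eta^2M/\ell\rfloor$ independent uniform words. For small $c_1$, each word meeting $X^n$ repeats an earlier entry with probability at most $(n/\ell+2)/W\le\eta$. Given the boundaries and the entry indices, the letters of first occurrences are independent and uniform. So the marginal law of $X^n$ has entropy at least $(1-2\eta)n\ln S$.

Let $\Delta=(n\ln S+\ln Q(X^n))^+$. The distribution $\frac12(Q+S^{-n})$ is at least $\frac12S^{-n}e^\Delta$ at $X^n$, and its expected code length is at least the entropy. Hence
$$\mathbb E\Delta\le2\eta n\ln S+\ln2 .$$
By Fact 2, $\mathcal Q_0$ has prior probability at least $\frac12$. Since $\Delta\ge0$, some source in $\mathcal Q_0$ has $\mathbb E\Delta\le4\eta n\ln S+2\ln2\le\kappa n$. ∎

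## Appendix D. Proof of Theorem 4

By [19], estimating the entropy of a distribution on $V$ points within a small universal constant, with probability $\frac23$, requires $\Omega(V/\ln V)$ samples. If $M<(k+1)^2$, apply this to i.i.d. sources.

Otherwise reserve a letter $\#$, and fix a set $\mathcal W$ of $\lfloor M/(k+1)^2\rfloor$ strings of length $k$ over the other letters. Let $p$ be any distribution on the $|\mathcal W|(S-1)$ words $wy$ with $w\in\mathcal W$ and $y\ne\#$. Concatenate i.i.d. phrases, each equal with probability $\frac12$ to $\#$, and otherwise to a word from $p$ followed by $\#$.

The reversed substrings of the strings $\#w$ form a context tree with at most $(k+1)^2|\mathcal W|\le M$ nodes. A context containing $\#$ identifies the emitted part of the current phrase, and every other context is followed by $\#$. So this is a tree source. The argument of C.1 gives $\beta(\tau)\le2e^{-c\tau}$.

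The mean phrase length is $(k+3)/2$, so
$$\bar H=\frac{H(p)+2\ln2}{k+3}.$$
Since $X^n$ can be generated from $n$ draws from $p$, the bound of [19] proves the theorem. ∎

## Appendix E. Auxiliary lemmas

We use two classical inequalities for a real polynomial $f$ of degree at most $d$ with $|f|\le1$ on $[0,1]$. Markov's inequality states that $|f'|\le2d^2$ on $[0,1]$. Bernstein's growth bound states that $|f(u)|\le\max_\pm|z\pm\sqrt{z^2-1}|^d$ for complex $u$, where $z=2u-1$.

**Lemma 4.** On $[0,1]$:

(a) $\max(0,1-i^2x)\le\Phi_i(x)\le\min(1,1/(i^2x))$;

(b) $F$ is convex and nonincreasing, $F(0)=1$, $F(1)=F'(1)=0$, $|F'|\le40r^2$ and $\int_0^1F\le20/r^2$;

(c) $\sum_j|f_j|\le14^d$ and $\sum_k|g_k|\le14^d$.

*Proof.* (a) For $x=\sin^2\vartheta$ we have $\Phi_i(x)=\sin^2(i\vartheta)/(i^2\sin^2\vartheta)$. This gives nonnegativity, the upper bound and $\Phi_i(0)=1$. Markov's inequality applied to $2\Phi_i-1$ gives $|\Phi_i'|\le i^2$.

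(b) The shape and boundary values follow from the definition, since $F''$ is a positive multiple of $\Phi_r^4$. Put $I_a=\int_0^1u^a\Phi_r(u)^4du$. Part (a) gives
$$I_0\le\tfrac43r^{-2},\qquad I_1\ge\tfrac1{30}r^{-4},\qquad I_2\le\tfrac43r^{-6}.$$
Now use $|F'(0)|=I_0/I_1$ and $\int_0^1F=I_2/(2I_1)$.

(c) As polynomials in $u=1-x$, both $F$ and $G$ are bounded by $1$ on $[0,1]$. They are therefore bounded by $(3+\sqrt{10})^d<7^d$ on $|u|=1$. By Cauchy's estimate, each of their $d+1$ coefficients is at most $7^d$ in absolute value. ∎

**Lemma 5.** For every string $\mathbf y$ of length $c$, every distribution $q$ on $[S]$ and every $\epsilon\in(0,1]$,
$$\mathcal L(\mathbf y)\le\sum_{i=1}^c\ln\frac1{q(y_i)}+\epsilon c+S\ln\frac2\epsilon .$$

*Proof.* By (2), $e^{\mathcal L(\mathbf y)}=\binom{c+S-1}{S-1}\binom c{c_1,\ldots,c_S}$. The multinomial coefficient is at most $1/\prod_iq(y_i)$. The quantity $\binom{c+S-1}{S-1}e^{-\epsilon c}$ is one term of the series for $(1-e^{-\epsilon})^{-S}\le(2/\epsilon)^S$. ∎

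**Lemma 6.** If $D\ge\tau$ and $\mathcal T'=\{v\in\mathcal T:|v|\le D\}$, then
$$H_{\mathcal T'}-H_{\mathcal T}\le\frac{\tau\ln S+\ln2}D+\beta(\tau)\ln S .$$

*Proof.* The two contexts differ only when $c_{\mathcal T'}$ consists of all $D$ preceding symbols. Hence
$$H_{\mathcal T'}-H_{\mathcal T}=I(X_0;c_{\mathcal T}\mid c_{\mathcal T'})\le H_D-\bar H .$$
Moreover,
$$D(H_D-\bar H)\le\sum_{k=0}^{D-1}(H_k-\bar H)=I(X_{\le0};X_1^D)\le\tau\ln S+I(X_{\le0};X_{\tau+1}^D).$$
By coupling and Fano's inequality, two laws on at most $S^D$ points at total variation distance $t$ have entropies within $tD\ln S+\ln2$. Averaging over $X_{\le0}$ bounds the last mutual information by $\beta(\tau)D\ln S+\ln2$. ∎

## Appendix F. Proofs of main lemmas

### F.1 Proof of Lemma 1

Regard the positions $0$ and $z^*$ as marked in every cutting segment. Let $\Lambda(a,b)$ be the probability that one cutting segment has a mark in $\{a,\ldots,b-1\}$, and put $\phi(a,b)=F(\Lambda(a,b))$. Then $\phi(z,z)=1$ and $\phi(0,b)=\phi(a,z^*+1)=0$.

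The interval $[a,b]$ is a cell exactly when there are marks at $a-1$ and $b$ and none in between. The first $j$ segments have no mark in $\{a,\ldots,b-1\}$ with probability $(1-\Lambda(a,b))^j$. By inclusion–exclusion,
$$\omega([a,b])=\phi(a,b)-\phi(a-1,b)-\phi(a,b+1)+\phi(a-1,b+1).\tag{9}$$

(a) Write $\Lambda(a,b)=x$, $\Lambda(a-1,b)=x+s$ and $\Lambda(a,b+1)=x+t$, with $s,t\ge0$. A union bound gives $\Lambda(a-1,b+1)\le x+s+t$. Extended by zero beyond $1$, the function $F$ remains convex and nonincreasing. Hence
$$\omega([a,b])\ge F(x)-F(x+s)-F(x+t)+F(x+s+t)\ge0 .$$
Telescoping (9) gives
$$\sum_{I\supseteq[a,b]}\omega(I)=F(\Lambda(a,b)).\tag{10}$$
The case $a=b=z$ completes (a).

(b) Telescoping in $a$ alone gives $\sum_{a\le b}\omega([a,b])=1-F(\Lambda(b,b+1))$. For $b=z^*$ this equals $1$. For $b<z^*$ it is at most $40r^2\Lambda(b,b+1)$, and the probabilities $\Lambda(b,b+1)$ sum to at most the expected number of marks, $N/K$.

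(c) A set of $c$ observations contains a mark with probability
$$1-(1-1/K)^c\ge\frac c{K+c}\ge\frac{\min(c,K)}{2K}.\tag{11}$$
A segment contains a given key with probability at most $N/n^2\le1/n$. So for $I=[a,b]\ni z$,
$$\mathbb E\min(C_I,K)\le2K\big(\Lambda(a,z)+\Lambda(z,b)+1/n\big).$$

By (a), $\omega$ is a probability distribution on the intervals containing $z$. The event $\Lambda(z,b)>x$, if nonempty, has the form $b\ge b_0$ with $\Lambda(z,b_0)>x$. By (10), its probability is at most $F(x)$. Thus $\Lambda(z,b)$ has mean at most $\int_0^1F\le20/r^2$, and the same holds for $\Lambda(a,z)$. The total is at most $2K(40/r^2+1/n)\le82K/r^2$. ∎

### F.2 Proof of Lemma 2

Let $G^*(x)=\frac1m\sum_{k<m}(1-x)^k$. The identity $\cos^m\vartheta=\mathbb E\cos(\xi\vartheta)$ says that $u^m=\mathbb ET_{|\xi|}(u)$; see [13]. Therefore
$$G^*(x)=\frac{1-(1-x)^m}{mx}=\sum_{i\ge1}\pi_i\Phi_i(x/2).$$
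By Lemma 4(a), for $x\in[0,1]$,
$$x\,|G(x)-G^*(x)|\le h(x):=\sum_{i>d}\pi_i\min\Big(\frac{i^2x^2}2,\frac2{d^2}\Big).$$
The function $h$ is nondecreasing on $[0,\infty)$. We have $\mathbb E\xi^6\le15m^3$ and $\mathbb P(|\xi|>d)\le2e^{-d^2/(2m)}\le2\epsilon^2$. By the Cauchy–Schwarz inequality and $m\le d^2$,
$$\int_0^\infty\frac{h(x)}{x^2}dx=\sum_{i>d}\pi_i\frac{2i}d=\frac2{md}\,\mathbb E\big[|\xi|^3\mathbf 1\{|\xi|>d\}\big]\le2\sqrt{30}\,\epsilon\le11\epsilon.\tag{12}$$

Now let $Y,Y_1,Y_2,\ldots$ be i.i.d. bounded nonnegative integer variables, and let $\alpha\ge1$. Define
$$V_k=\mathbb E\sum_{i=0}^{Y-1}\ln(Y_1+\cdots+Y_k+i+\alpha),\qquad x(s)=1-\mathbb Ee^{-sY}\le s\,\mathbb EY .$$
The formula $\ln y=\int_0^\infty(e^{-s}-e^{-sy})\,ds/s$ gives
$$V_k=\int_0^\infty\Big(e^{-s}\,\mathbb EY-\frac{e^{-\alpha s}}{1-e^{-s}}\,x(s)\,(1-x(s))^k\Big)\frac{ds}s .$$
When we compare the two weighted sums of the $V_k$, the first term cancels, because $G(0)=G^*(0)=1$. Since $e^{-\alpha s}/(1-e^{-s})\le1/s$, (12) gives
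$$\Big|\sum_kg_kV_k-\frac1m\sum_{k<m}V_k\Big|\le\int_0^\infty\frac{h(s\,\mathbb EY)}{s^2}\,ds\le11\epsilon\,\mathbb EY .$$

By (2), $\mathbb EA_k(I)$ is a signed sum of $S+1$ expressions of the form $V_k$. In the first, $Y$ is the number of early symbols and $\alpha=S$. In the others, $Y$ is the early count of one letter and $\alpha=1$. The means of these counts add up to at most $2\mathbb EC_I$. ∎

### F.3 Proof of Lemma 3

We use the Efron–Stein inequality [1, Theorem 3.1] in the form
$$\mathrm{Var}(L_{jk})\le\sum_i\mathbb E\big(L_{jk}-L_{jk}^{(i)}\big)^2,$$
where $L^{(i)}_{jk}$ is computed after deleting block $i$ and its marks.

Put $\lambda=\ln(n+S)$. The loss on each symbol lies in $[0,\lambda]$. Both $\mathcal L$ and the mixture defining $R$ are invariant under reordering the observations they code. So adding or removing one of those observations changes them by at most $\lambda$.

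*Counting and test blocks.* Deleting one observation affects only its own cell. There, that observation is removed and at most one late observation becomes early. Thus $NL_{jk}$ changes by at most $4\lambda$. These blocks contribute at most
$$(d+1)B\,(4\lambda D/N)^2=16(d+1)\lambda^2D/N .$$

*Cutting blocks.* Let $n_i$ be the number of test observations whose cell changes when block $i$ is deleted. All other losses stay the same, so $|L_{jk}-L_{jk}^{(i)}|\le\lambda n_i/N$.

A cell changes only if block $i$ is the sole supplier of one of its two cuts. Hence $\sum_in_i\le2N$. Also $n_i\le2D\Gamma$, where $\Gamma=\max_{I\in\Pi_1}C_I$, because $\Pi_j$ refines $\Pi_1$. These blocks therefore contribute at most $4\lambda^2D\,\mathbb E\Gamma/N$.

*Bound on $\Gamma$.* Let $w=3(D+K)\ln n/N$, which lies in $[n^{-2},1]$. Each key has probability at most $n^{-2}$. So the keys can be split into at most $n$ intervals, each of probability between $w$ and $3w$. Fix one of them.

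By (11), a cutting block has a mark in it with probability at least $Dw/(K+D)$. The first cutting segment therefore has no mark in it with probability at most $e^{-Nw/(K+D)}=n^{-3}$.

Its test count is a sum of independent variables in $[0,D]$, with mean at most $3Nw$. By the Chernoff bound, this count exceeds $7Nw$ with probability at most $\exp\big((3(e-1)-7)Nw/D\big)\le n^{-3}$.

If each of these intervals contains a mark, every cell of $\Pi_1$ meets at most two of them. Consequently
$$\mathbb E\Gamma\le14Nw+2N/n^2\lesssim(D+K)\ln n .$$

Combining the two contributions and using (5),
$$\mathrm{Var}(L_{jk})\le\frac{D(D+S)}n(\ln n)^{O(1)}\le n^{-2\delta/3}$$
for $n\ge n_0(\delta)$. ∎
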